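# SHARP INNER TOLERANCES FOR THE DUAL RIEMANNIAN ADMM ON SDPS WITH UNIT DIAGONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for the dual Riemannian ADMM of Wang, Hu, and Xia requires summable tolerances on both the Riemannian gradient and the negative eigenvalues of a certificate matrix. For feasible semidefinite programs with unit diagonal, and penalties in a fixed compact subinterval of $(0,\infty)$, we prove that every limit point is a KKT point as soon as the normalized dual residue tends to zero. Without strict feasibility the multipliers may diverge. We therefore determine which nonincreasing eigenvalue tolerances $\tau_k$, used as the only inner test, force the matrix iterates to approach the optimal set on every instance of a class. The necessary and sufficient condition is $\tau_k\to0$ for strictly feasible instances, $k^{1/3}\tau_k\to0$ for instances of singularity degree at most one, and $\tau_k\le k^{-1/2+o(1)}$ for instances that have a KKT point.

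**Key words.** semidefinite programming, augmented Lagrangian method, alternating direction method of multipliers, nonsummable errors, singularity degree, semialgebraic geometry

**AMS subject classifications.** Primary, 90C22; Secondary, 90C25, 65K05

## 1. Introduction.

The subject of this paper is the semidefinite program (SDP) with unit diagonal

$$\text{(DSDP)}\qquad \inf_{y\in\mathbb R^m}\ b^\intercal y\quad\text{s.t.}\quad S=\mathcal A^*(y)-C\succeq0,\quad \operatorname{diag}(S)=1,$$

where $\mathcal A$ is a linear map from the symmetric matrices $\mathbb S_n$ to $\mathbb R^m$. Two assumptions are in force throughout.

**Assumption 1.1.** (DSDP) *is feasible.*

**Assumption 1.2.** $\mathcal A\mathcal A^*$ *is invertible.*

Moment relaxations of binary quadratic programs are the leading examples. Wang, Hu, and Xia [16] solve (DSDP) by a dual Riemannian alternating direction method of multipliers (ADMM), called `ManiDSDP`. Its $k$-th iteration computes $S^k=Y^k(Y^k)^\intercal$ by optimization over the oblique manifold. It then updates a multiplier, using a penalty in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$, and forms a certificate $X^k$. Their main result [16, Theorem 5.1] assumes strong duality and

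$$\|X^kY^k\|\le\varepsilon_k,\qquad \lambda_{\min}(X^k)\ge-\tau_k,\qquad \sum_k\varepsilon_k<\infty,\qquad\sum_k\tau_k<\infty. \tag{1.1}$$

It concludes that every limit point of the iterates is a KKT point. The revised version [17] recasts the method as an augmented Lagrangian method and uses a forcing condition under which the negative eigenvalues are again summable. It adds convergence of the multipliers, convergence to the KKT set, and local results under strict complementarity.

Summability has been the standard hypothesis since Rockafellar [14]. The closest general analysis is that of Liu, Liu, and Ma [13], who assume that a multiplier exists and that the linearized optimality gaps of the subproblems are summable. Problems without multipliers are treated in [1] under rapidly decaying errors, and fast local behavior under strict complementarity is studied in [8, 12]. For nonsummable errors, Zaslavski [18] shows that the proximal point method produces good approximate solutions, and Le, Mordukhovich, and Théra [11] use a regularized iteration. These works do not identify the accuracy that `ManiDSDP` actually needs. Our contributions are the following, with the penalties restricted as in [16].

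• The conclusion of [16, Theorem 5.1] holds under the single condition

$$\eta_k:=\frac{\max\{0,-\lambda_{\min}(X^k)\}}{1+|\lambda_{\max}(X^k)|}\to0$$

(Theorem 4.1). This is the dual residue that the solver already monitors. Summability, the gradient test, and strong duality are not needed, and $\lambda_{\min}(X^k)$ itself is not required to be bounded. For strictly feasible instances, $\eta_k\to0$ holds if and only if the iterates are bounded and approach the KKT set.

• Without strict feasibility the multipliers can diverge, so a statement about limit points of the whole iterate may be empty. We find exactly which nonincreasing tolerances in the test $\lambda_{\min}(X^k)\ge-\tau_k$ guarantee that $S^k$ approaches the optimal set (Theorem 5.1).

| Class of instances | Necessary and sufficient condition |
|---|---|
| strictly feasible | $\tau_k\to0$ |
| singularity degree at most one | $k^{1/3}\tau_k\to0$ |
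| having a KKT point | $\tau_k=O(k^{-\alpha})$ for every $\alpha<1/2$ |

In particular, $\tau_k=k^{-1/2}$ is enough whenever a KKT point exists. The second row does not assume dual attainment. For arbitrary feasible instances we show that $\tau_k=O(1/k)$ is sufficient, but we do not prove that this exponent is sharp.

• Necessity is shown by explicit SDPs with a rank-one solution and iterates of rank at most three. It refers to the eigenvalue test alone, with no gradient test imposed.

Sections 2 and 3 fix the notation and the iteration. Section 4 proves the theorem on limit points. Section 5 states the classification and proves sufficiency, and Section 6 proves necessity. Section 7 lists what remains open.

## 2. Notation and preliminaries.

Matrix norms are Frobenius norms. We write $u\lesssim v$ if $u\le\kappa v$ for a constant $\kappa$ that depends only on the instance and on $\sigma_{\min},\sigma_{\max}$. Let

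$$\mathcal M:=\{S\succeq0\mid\operatorname{diag}(S)=1\},\qquad \mathcal K:=\ker\mathcal A,\qquad D:=\mathcal A^*\big((\mathcal A\mathcal A^*)^{-1}b\big).$$

With $P$ the orthogonal projector onto $\mathcal K$, put

$$R(S):=-P(S+C),\qquad c(S):=\langle D,S+C\rangle .$$

Then (DSDP) amounts to minimizing $c(S)$ over all $S\in\mathcal M$ with $R(S)=0$. Its optimal value is denoted by $p^\star$ and its nonempty compact set of optimal matrices by $\mathcal S^\star$. The dual problem is

$$\text{(PSDP)}\qquad\sup_{X\succeq0,\ z\in\mathbb R^n}\ \langle C,X+\operatorname{Diag}(z)\rangle+\sum_iz_i\quad\text{s.t.}\quad\mathcal A(X+\operatorname{Diag}(z))=b .$$

A *KKT point* $(S,y,X,z)$ consists of feasible points of the two problems with $\langle X,S\rangle=0$.

Let $\mathcal L:=\{S\in\mathbb S_n\mid\operatorname{diag}(S)=1,\ R(S)=0\}$. The orthogonal complement of $\mathcal L-\mathcal L$ is the sum $\mathcal H$ of $\mathcal K$ and the space of diagonal matrices. Fix a linear map $\Lambda:\mathcal H\to\mathcal K$ such that $H-\Lambda(H)$ is always diagonal. For $H\in\mathcal H$, $S\in\mathcal M$, and feasible $S_0$,

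$$|\langle H,S_0-S\rangle|=|\langle\Lambda(H),R(S)\rangle|\lesssim\|H\|\,\|R(S)\|. \tag{2.1}$$

Following Sturm [15], an instance has *singularity degree at most $s$* if there are matrices $E_1,\dots,E_s$ orthogonal to every element of $\mathcal L$, and subspaces $\mathbb R^n=\mathcal V_0\supseteq\dots\supseteq\mathcal V_s$, such that:

- the quadratic form of $E_i$ is nonnegative on $\mathcal V_{i-1}$ and vanishes there exactly on $\mathcal V_i$;
- some feasible matrix has range $\mathcal V_s$.

Degree zero means strict feasibility. Note that $E_i\in\mathcal H$.

We use four standard facts on semialgebraic sets [4, 9].

- **(S1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic.
- **(S2)** A semialgebraic set has finitely many connected components. Two points of one component are joined within it by a continuous, piecewise differentiable path.
- **(S3)** As $s\downarrow0$, a real semialgebraic function of $s$ either vanishes identically or equals $\beta s^{q}(1+o(1))$ with $\beta\ne0$ and $q\in\mathbb Q$. In particular, a bounded one has a limit.
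- **(S4)** A semialgebraic family of nonempty sets has a semialgebraic selection.

## 3. The dual ADMM iteration.

Only the outer updates of `ManiDSDP` matter below. We write $W^k$ for the multiplier called $\widetilde X^k$ in [16], and we shift the indices of the penalties and tolerances by one.

**Algorithm 3.1.** Set $W^0=0$. For $k=1,2,\dots$, choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ by any rule, obtain $S^k\in\mathcal M$ from any inner solver, and set

$$\begin{aligned}
&y^k=(\mathcal A\mathcal A^*)^{-1}\mathcal A(S^k+C),\qquad R^k=\mathcal A^*(y^k)-S^k-C=R(S^k),\\
&W^k=W^{k-1}-\sigma_kR^k,\qquad z^k=\operatorname{diag}\big((W^k+D)S^k\big),\qquad X^k=W^k+D-\operatorname{Diag}(z^k).
\end{aligned}$$

An infinite sequence produced in this way is called a *run*. As in [16, Theorem 5.1], the outer stopping test is disregarded.

For $S\in\mathcal M$ and $W\in\mathcal K$ define

$$\ell(S,W):=\langle W,R(S)\rangle-c(S)=-\langle W+D,S+C\rangle,\qquad f(W):=\max_{S\in\mathcal M}\ell(S,W).$$

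The function $f$ is finite and convex on $\mathcal K$. Taking $S\in\mathcal S^\star$ shows that $f\ge-p^\star$. Put

$$e_k:=n\max\{0,-\lambda_{\min}(X^k)\},\qquad G_k:=\langle W^k,R^k\rangle .$$

The next lemma expresses the classical link with the proximal point method [14]. The identity $\langle X^k,S^k\rangle=0$ also appears in [17].

**Lemma 3.1.** *Along every run, $W^k\in\mathcal K$, $\mathcal A(X^k+\operatorname{Diag}(z^k))=b$, $\langle X^k,S^k\rangle=0$, and $\|X^k\|\lesssim1+\|W^k\|$. The objective of* (PSDP) *at $(X^k,z^k)$ equals $c(S^k)-G_k$. Moreover,*

$$f(W^k)\le\ell(S^k,W^k)+e_k, \tag{3.1}$$

$$f(U)\ge f(W^k)+\langle R^k,U-W^k\rangle-e_k\quad\text{for all }U\in\mathcal K, \tag{3.2}$$

$$c(S^k)\le p^\star+G_k+e_k. \tag{3.3}$$

*Proof.* The first assertions follow from $R^k\in\mathcal K$, $\mathcal A(D)=b$, $\sum_iz^k_i=\langle W^k+D,S^k\rangle$, and the boundedness of $\mathcal M$. For $S\in\mathcal M$ we have

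$$\ell(S,W^k)-\ell(S^k,W^k)=\langle X^k,S^k-S\rangle=-\langle X^k,S\rangle\le e_k,$$

which is (3.1). Combining (3.1) with $f(U)\ge\ell(S^k,U)$ gives (3.2), and combining it with $f\ge-p^\star$ gives (3.3). ∎

*Remark* 3.2. Every tolerance can be met: minimizing the augmented Lagrangian with $y$ eliminated yields $X^k\succeq0$ [17, Lemma 3.1]. Suppose instead that $S^k$ solves the two-block subproblem of [16], in which $y=y^{k-1}$ is frozen. The gradient of that subproblem at $S^k$ is $W^k+D+\sigma_k\mathcal A^*(y^k-y^{k-1})$, so its optimality condition [16, Lemma 3.3] gives $e_k\lesssim\|y^k-y^{k-1}\|$. Theorem 4.1 below therefore applies to the two-block method, with any penalty rule, whenever $y^k-y^{k-1}\to0$.

## 4. Global convergence under a vanishing dual residue.

**Theorem 4.1.** *Consider a run with $\eta_k\to0$.*

(i) *Every limit point of $\{(S^k,y^k,X^k,z^k)\}$ is a KKT point.*

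(ii) *If* (DSDP) *is strictly feasible, then this sequence is bounded, and hence its distance to the set of KKT points tends to zero.*

*Conversely, a bounded run all of whose limit points are KKT points satisfies $\eta_k\to0$.*

The difficulty is that the multipliers might travel far away, where large errors are allowed, and then return along a nonoptimal path. We exclude this by studying their direction at infinity. Passing to a homogeneous limit follows an idea of Borkar and Meyn [6]. The use of a Lyapunov function with few critical values follows [3, 5].

Let $\mathcal R:=R(\mathcal M)$. This is a compact convex semialgebraic set containing $0$. Put $L:=\max_{r\in\mathcal R}\|r\|$ and $h(W):=\max_{r\in\mathcal R}\langle W,r\rangle$. Then $h\ge0$, and $f-h$ is bounded.

**Lemma 4.2.** *If $\eta_k\to0$, then for every $a_0>0$ the set $\{W^k\mid h(W^k)\ge a_0\|W^k\|\}$ is bounded.*

*Proof.* We may assume $L>0$, since otherwise $W^k\equiv0$.

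*Step 1: critical levels.* Let $\Gamma:=\{r\in\mathcal R\mid h(r)=\|r\|^2\}$. If $r(\cdot)$ is a path in $\Gamma$, then $s'\mapsto\langle r(s),r(s')\rangle$ is maximal at $s'=s$. Hence $\langle r,\dot r\rangle=0$ at interior points of differentiability. By (S1) and (S2), the norm takes finitely many values on $\Gamma$. Fix $a\in(0,a_0/2]$ so small that none of them lies in $[a,3a]$.

*Step 2: smoothing.* For $\mu>0$ let

$$h_\mu(u):=\max_{r\in\mathcal R}\Big\{\langle u,r\rangle-\frac\mu2\|r\|^2\Big\}.$$

The maximizer $g_\mu(u)$ is the projection of $u/\mu$ onto $\mathcal R$. It equals $\nabla h_\mu(u)$ and is Lipschitz in $u$. Also $h-\mu L^2/2\le h_\mu\le h$ and $0\le\langle u,g_\mu(u)\rangle\le h(u)$.

We claim that there are $\mu\in(0,2a/L^2]$ and $\gamma>0$ such that

$$\|g_\mu(u)\|^2\ge h(u)^2+\gamma\quad\text{whenever }\|u\|=1\text{ and }h(u)\in[a,3a]. \tag{4.1}$$

Otherwise there are $\mu_j\to0$ and unit vectors $u_j\to u$ with $h(u)\in[a,3a]$, $g_{\mu_j}(u_j)\to r\in\mathcal R$, and $\|r\|\le h(u)$. Since $\langle u_j,g_{\mu_j}(u_j)\rangle\ge h(u_j)-\mu_jL^2/2$, we get $\langle u,r\rangle=h(u)$. This forces $r=h(u)u$. Then $r\in\Gamma$ and $\|r\|\in[a,3a]$, contrary to Step 1.

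Fix such $\mu$ and $\gamma$, and set $\psi(W):=h_\mu(W/\|W\|)$ for $W\neq 0$. If $h(W)\ge a_0\|W\|$, then $\psi(W)\ge a$.

*Step 3: one step backward.* Write $u=W^k/\|W^k\|$, $g=g_\mu(u)$, and $\theta_k:=h(u)-\langle u,R^k\rangle$. Lemma 3.1 gives $e_k\lesssim\eta_k(1+\|W^k\|)$. By (3.1) and the boundedness of $f-h$ and of $c$ on $\mathcal M$, we have $\theta_k\lesssim(1+e_k)/\|W^k\|$. Hence there are $k_0$ and $\rho>0$ such that

$$\theta_k\le\min\{a,\mu\gamma/2\}\quad\text{whenever }k>k_0\text{ and }\|W^k\|\ge\rho .$$

Suppose that $k>k_0$, $\|W^k\|\ge\rho$, and $\psi(W^k)\ge a$. We show that, if $\rho$ is large enough,

$$\|W^{k-1}\|\ge\|W^k\|\quad\text{and}\quad\psi(W^{k-1})\ge a. \tag{4.2}$$

The first inequality holds because $W^{k-1}=W^k+\sigma_kR^k$ and $\langle u,R^k\rangle=h(u)-\theta_k\ge0$.

For the second, note that $\nabla\psi(W^k)=(g-\langle g,u\rangle u)/\|W^k\|$ and $\|\sigma_kR^k\|\le\sigma_{\max}L$. Since $\psi$ is homogeneous of degree zero with a locally Lipschitz gradient,

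$$\psi(W^{k-1})=\psi(W^k)+\frac{\sigma_k}{\|W^k\|}\Big(\langle g,R^k\rangle-\langle g,u\rangle\langle u,R^k\rangle\Big)+O(\|W^k\|^{-2}). \tag{4.3}$$

If $\psi(W^k)>2a$, this gives $\psi(W^{k-1})\ge a$ for large $\rho$.

If $\psi(W^k)\in[a,2a]$, then $h(u)\in[a,3a]$. The optimality condition $\langle u-\mu g,R^k-g\rangle\le0$ yields

$$\mu\langle g,R^k-g\rangle\ge\langle u,R^k-g\rangle\ge-\theta_k .$$

By (4.1), the bracket in (4.3) is then at least $\|g\|^2-\theta_k/\mu-h(u)^2\ge\gamma/2$. Thus $\psi(W^{k-1})\ge\psi(W^k)$ for large $\rho$, and (4.2) is proved.

Applying (4.2) repeatedly down to the index $k_0$ gives $\|W^k\|\le\|W^{k_0}\|$. The lemma follows. ∎

*Proof of Theorem 4.1.* (i) Let $(\hat S,\hat y,\hat X,\hat z)$ be the limit along indices $k_j$. Then $\eta_k\to0$ gives $\hat X\succeq0$. In view of Lemma 3.1, it remains to show that $R(\hat S)=0$.

The sequence $W^{k_j}$ converges and the steps are bounded. After a diagonal extraction, for each $i\ge0$ we have

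$$(W^{k_j-i},R^{k_j-i},\sigma_{k_j-i})\to(V_i,r_i,s_i),\qquad e_{k_j-i}\to0 .$$

Here $r_0=R(\hat S)$ and $V_{i+1}=V_i+s_ir_i$, and $r_i\in\partial f(V_i)$ by (3.2). Monotonicity of $\partial f$ gives $\langle r_{i+1}-r_i,r_i\rangle\ge0$, so $\|r_{i+1}\|\ge\|r_i\|$. Convexity gives $f(V_{i+1})\ge f(V_i)+s_i\|r_i\|^2$. Therefore

$$h(V_i)\ge i\,\sigma_{\min}\|r_0\|^2-O(1),\qquad\|V_i\|\le\|V_0\|+i\,\sigma_{\max}L .$$

If $r_0\ne0$, then $\|V_i\|\to\infty$, and there is $a_0>0$ with $h(V_i)>a_0\|V_i\|$ for all large $i$. Each $V_i$ is a limit of iterates, so this contradicts Lemma 4.2.

(ii) All $W^k$ lie in $\operatorname{span}\mathcal R$. Suppose that $W\in\operatorname{span}\mathcal R$ and $h(W)=0$. The affine function $\langle W,R(\cdot)\rangle$ then attains its maximum over $\mathcal M$ at a strictly feasible matrix, which is a relative interior point of $\mathcal M$. So the function vanishes on $\mathcal M$, and $W=0$. By compactness, $h\ge a_0\|\cdot\|$ on $\operatorname{span}\mathcal R$ for some $a_0>0$. Lemma 4.2 now bounds $W^k$, and hence the whole iterate.

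The converse holds because every limit point of $X^k$ is then positive semidefinite. ∎

## 5. Tolerances for the convergence of the matrix iterates.

We now consider runs that pass the test

$$\lambda_{\min}(X^k)\ge-\tau_k\qquad(k\ge1). \tag{5.1}$$

Call $\{\tau_k\}$ *safe* for a class of instances if $\operatorname{dist}(S^k,\mathcal S^\star)\to0$ for every instance in the class and every run satisfying (5.1).

**Theorem 5.1.** *Let $\{\tau_k\}$ be positive and nonincreasing.*

(i) *It is safe for the strictly feasible instances if and only if $\tau_k\to0$.*

(ii) *It is safe for the instances of singularity degree at most one if and only if $k^{1/3}\tau_k\to0$.*

(iii) *It is safe for the instances that have a KKT point if and only if $\tau_k=O(k^{-\alpha})$ for every $\alpha<1/2$. This condition is necessary already among such instances of singularity degree at most two.*

(iv) *It is safe for all feasible instances if $\tau_k=O(k^{-\alpha})$ for every $\alpha<1$.*

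*In each of the four cases, the stated condition also implies that $R^k\to0$ and that the objective values of both* (DSDP) *and* (PSDP) *along the run tend to $p^\star$.*

Monotonicity is not needed for sufficiency, since $\tau_k$ may be replaced by $\sup_{j\ge k}\tau_j$.

Four lemmas prepare the proof. The first is a form of the classical estimates of Brezis [7] and Güler [10] for exact proximal steps.

**Lemma 5.2.** *Let $V^j=V^{j-1}-s_jr^j$ with $s_j>0$ and $r^j\in\partial f(V^j)$ for $j=1,\dots,N$, and let $T=\sum_js_j$. Then $T\|r^N\|^2\le f(V^0)+p^\star$. Moreover, whenever $r\in\partial f(U)$,*

$$\|r^N\|^2\le\|r\|^2+\|V^0-U\|^2/T^2 .$$

*Proof.* Monotonicity of $\partial f$ shows that $\|r^j\|$ is nonincreasing, and convexity gives $f(V^{j-1})-f(V^j)\ge s_j\|r^j\|^2$. With $T_j:=\sum_{i>j}s_i$ it follows that $f(V^j)-f(V^N)\ge T_j\|r^N\|^2$. The case $j=0$ proves the first claim. Next,

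$$\begin{aligned}
\|V^{j-1}-U\|^2-\|V^j-U\|^2&\ge2s_j\big(f(V^j)-f(U)\big)+s_j^2\|r^j\|^2\\
&\ge2s_j\big(f(V^N)-f(U)\big)+(2s_jT_j+s_j^2)\|r^N\|^2 .
\end{aligned}$$

Sum over $j$, and use $\sum_j(2s_jT_j+s_j^2)=T^2$ and $f(V^N)-f(U)\ge\langle r,V^N-U\rangle$. This gives

$$T^2\|r^N\|^2\le\|V^0-U\|^2-\|V^N-U\|^2-2T\langle r,V^N-U\rangle\le\|V^0-U\|^2+T^2\|r\|^2 .\qquad∎$$

**Lemma 5.3.** *Let* (5.1) *hold with $\{\tau_k\}$ nonincreasing, and put $\Theta_k:=1+\sum_{j\le k}\tau_j$. Then*

$$\|R^k\|^2\lesssim\Theta_k/k, \tag{5.2}$$

$$\|W^k\|^2\lesssim\|U\|^2+k\big(f(U)+p^\star\big)+\Theta_k\quad\text{for all }U\in\mathcal K. \tag{5.3}$$

*Proof.* By (3.2) and $f\ge-p^\star$,

$$\|W^j-U\|^2\le\|W^{j-1}-U\|^2+2\sigma_j\big(f(U)+p^\star+e_j\big).$$

Summing gives (5.3). Taking $U=W^{j-1}$ in (3.2) gives $f(W^j)\le f(W^{j-1})+e_j$. Hence $f(W^j)+p^\star\lesssim\Theta_k$ for $j\le k$.

For (5.2) we may assume $k\ge4$. Let $l$ be the largest integer with $2^{l+2}\le k$, and consider the blocks

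$$I_i:=\{k-2^{i+1}+2,\dots,k-2^i+1\},\qquad i=0,\dots,l .$$

The block $I_i$ has $2^i$ elements and immediately precedes $I_{i-1}$, and $I_0=\{k\}$. All these indices exceed $k/2$, so on them $e_j\le\bar e:=2n\Theta_k/k$.

On each block, perform exact proximal steps $V^j=V^{j-1}-\sigma_jr^j$ with $r^j\in\partial f(V^j)$, starting from the iterate $W^{\min I_i-1}$. By (3.2), $\langle R^j-r^j,W^j-V^j\rangle\ge-e_j$. Therefore

$$\|W^j-V^j\|^2+\sigma_j^2\|R^j-r^j\|^2\le\|W^{j-1}-V^{j-1}\|^2+2\sigma_je_j. \tag{5.4}$$

Let $(U_i,\rho_i)$ be the last pair $(V^j,r^j)$ of the block $I_i$. By (5.4), the squared distance from $U_i$ to $W^{\max I_i}$ is at most $2^{i+1}\sigma_{\max}\bar e$. For $i\ge1$, the exact steps on $I_{i-1}$ start at $W^{\max I_i}$ and have total length at least $2^{i-1}\sigma_{\min}$. Lemma 5.2 with $(U,r)=(U_i,\rho_i)$ thus yields

$$\|\rho_{i-1}\|^2\le\|\rho_i\|^2+\frac{8\sigma_{\max}}{\sigma_{\min}^2}\,2^{-i}\,\bar e .$$

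Since $2^l>k/8$, the first claim of Lemma 5.2 gives $\|\rho_l\|^2\lesssim\Theta_k/k$. Summing the geometric series, we obtain $\|\rho_0\|^2\lesssim\Theta_k/k$. Finally, (5.4) on $I_0$ gives $\|R^k-\rho_0\|^2\le2\bar e/\sigma_{\min}$. ∎

The obvious estimate for the duality gap is $G_k\le\|W^k\|\|R^k\|$. The next two lemmas improve on it. The first rests on the square-root bound for off-diagonal blocks that underlies the error bounds of [15].

**Lemma 5.4.** *Suppose that the singularity degree is at most one.*

(a) *For all large $t$ there is $U_t\in\mathcal K$ with $\|U_t\|\lesssim t$ and $f(U_t)+p^\star\lesssim1/t$.*

(b) *If $\lambda_{\min}(X^k)\ge-1$ and $G_k\ge0$, then $G_k^2\lesssim(1+G_k)(1+\|W^k\|)\|R^k\|^2$.*

*Proof.* There are a feasible $S_0$ and a matrix $E\succeq0$ orthogonal to $\mathcal L$ with $\ker E=\operatorname{range}S_0$. Let $\Pi$ be the orthogonal projector onto this subspace. Then $\Pi\preceq\kappa S_0$ and $I-\Pi\preceq\kappa E$ for some $\kappa>0$.

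(a) Every feasible matrix has its range in $\ker E$, and the SDP restricted to this face is strictly feasible. By Slater's theorem there is $H^\star\in\mathcal H$ such that $X^\star:=D+H^\star$ satisfies $\Pi X^\star\Pi\succeq0$ and $\langle X^\star,S^\star\rangle=0$, where $S^\star\in\mathcal S^\star$.

For $v\in\mathbb R^n$ put $v_1=\Pi v$ and $v_2=v-v_1$. For large $t$,

$$v^\intercal(X^\star+tE)v\ge-2\|X^\star\|\|v_1\|\|v_2\|+(t/\kappa-\|X^\star\|)\|v_2\|^2\ge-\frac{\|X^\star\|^2\|v\|^2}{t/\kappa-\|X^\star\|}.$$

Take $U_t:=\Lambda(H^\star+tE)$. Since $\ell(S^\star,U_t)=-p^\star$,

$$f(U_t)+p^\star=\max_{S\in\mathcal M}\langle X^\star+tE,S^\star-S\rangle=-\min_{S\in\mathcal M}\langle X^\star+tE,S\rangle\lesssim1/t .$$

(b) Drop the index $k$, and put $H:=X-D\in\mathcal H$ and $\beta:=\sqrt{(1+G)(1+\|W\|)}\ge1$. We have $G=\langle H,S_0-S\rangle$. Together with $\langle X,S\rangle=0$, this gives

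$$\langle X+I,S_0\rangle=G+\langle D,S_0-S\rangle+n\lesssim1+G .$$

Since $X+I\succeq0$,

$$\|(X+I)\Pi\|^2\le\lambda_{\max}(X+I)\,\langle X+I,\Pi\rangle\lesssim\beta^2 .$$

Hence $\|H\Pi\|\lesssim\beta$.

Decompose $H=H_1+H_2$ orthogonally in $\mathcal H$, with $H_1$ in the kernel of the linear map $H'\mapsto H'\Pi$. This map is injective on the complement of its kernel, so $\|H_2\|\lesssim\|H\Pi\|\lesssim\beta$. By (2.1), $\langle H_2,S_0-S\rangle\lesssim\beta\|R\|$.

For the other part, $\langle H_1,S_0\rangle=0$ and

$$H_1=(I-\Pi)(X-D-H_2)(I-\Pi)\succeq-\kappa'\beta E$$

for a constant $\kappa'$. Using (2.1) again,

$$\langle H_1,S_0-S\rangle\le\kappa'\beta\langle E,S\rangle=\kappa'\beta\langle E,S-S_0\rangle\lesssim\beta\|R\| .$$

Adding the two parts gives $G\lesssim\beta\|R\|$. ∎

For arbitrary singularity degree, we use an inequality of Łojasiewicz type at infinity.

**Lemma 5.5.** *For $\delta>0$ let*

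$$\Sigma_\delta:=\{(W,S)\in\mathcal K\times\mathcal M\mid\langle W,R(S)\rangle\ge2\delta,\ f(W)\le\ell(S,W)+\delta\}.$$

*There are $q>1$ and $s_0>0$ such that $\|W\|\,\|R(S)\|^q\ge1$ for all $(W,S)\in\Sigma_\delta$ with $\|R(S)\|\le s_0$.*

*Proof.* Let $\chi(s):=\inf\{\|W\|\mid(W,S)\in\Sigma_\delta,\ \|R(S)\|\le s\}$. If $\chi(s_0)=\infty$ for some $s_0>0$, the claim is vacuous. Otherwise $\chi$ is semialgebraic by (S1), and $\chi(s)\ge2\delta/s$. By (S3), $\chi(s)=\beta s^{-q_0}(1+o(1))$ with $\beta>0$ and $q_0\ge1$. If $q_0>1$, then any $q\in(1,q_0)$ works.

Suppose that $q_0=1$. By (S4) there is a semialgebraic curve $(W(s),S(s))\in\Sigma_\delta$, defined for small $s>0$, with $\|R(S(s))\|\le s$ and $\|W(s)\|\le2\beta/s$. By (S3), the limits

$$sW(s)\to\omega,\qquad R(S(s))/s\to\rho,\qquad c(S(s))\to\bar c$$

exist as $s\downarrow0$, and $\langle\omega,\rho\rangle\ge2\delta$. On the other hand,

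$$\ell(S(2s),W(s))\le f(W(s))\le\ell(S(s),W(s))+\delta .$$

In the limit this reads $2\langle\omega,\rho\rangle-\bar c\le\langle\omega,\rho\rangle-\bar c+\delta$. Thus $\langle\omega,\rho\rangle\le\delta$, a contradiction. ∎

*Proof of Theorem 5.1 (sufficiency).* In every case $\tau_k\to0$, so $R^k\to0$ by (5.2). All limit points of $S^k$ are therefore feasible, and $\liminf c(S^k)\ge p^\star$. It suffices to prove

$$\limsup_{k\to\infty}G_k\le0. \tag{5.5}$$

Indeed, (3.3) then gives $c(S^k)\to p^\star$ and $G_k\to0$, and all the assertions follow from Lemma 3.1 and the compactness of $\mathcal M$.

(i) Since $\eta_k\le\tau_k$, Theorem 4.1 shows that $W^k$ is bounded. Hence $G_k\to0$.

(ii) Here $\Theta_k=o(k^{2/3})$, so $\|R^k\|^2=o(k^{-1/3})$. Apply (5.3) with the point $U_t$ of Lemma 5.4(a) and $t=k^{1/3}$. This gives $\|W^k\|=O(k^{1/3})$. Hence $(1+\|W^k\|)\|R^k\|^2\to0$, and Lemma 5.4(b) yields (5.5).

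(iii) Suppose that (5.5) fails. By (3.1), there is $\delta>0$ such that $(W^k,S^k)\in\Sigma_\delta$ for infinitely many $k$. With $q$ from Lemma 5.5, we get

$$\|W^k\|\,\|R^k\|^q\ge1\quad\text{for infinitely many }k. \tag{5.6}$$

Let $(S^\star,y^\star,X^\star,z^\star)$ be a KKT point, and put $U:=X^\star+\operatorname{Diag}(z^\star)-D\in\mathcal K$. For $S\in\mathcal M$ we have $\ell(S,U)-\ell(S^\star,U)=-\langle X^\star,S\rangle\le0$. Hence $f(U)=-c(S^\star)=-p^\star$.

Choose $\alpha\in(1/(1+q),1/2)$. Then $\Theta_k=O(k^{1-\alpha})$, and Lemma 5.3 gives

$$\|W^k\|\|R^k\|^q=O\big(k^{(1-\alpha-q\alpha)/2}\big)\to0 .$$

This contradicts (5.6).

(iv) If (5.5) fails, we obtain (5.6) in the same way. Choose $\alpha\in(1/q,1)$ and use (5.3) with $U=0$. Then $\|W^k\|\|R^k\|^q=O(k^{(1-q\alpha)/2})\to0$, again a contradiction. ∎

*Remark* 5.6. The thresholds concern the whole sequence. For any feasible instance and any $\tau_k\to0$, (5.2) and (3.3) give $R^k\to0$ and $\liminf G_k\ge0$. Also, $\|W^{k-1}\|^2\ge\|W^k\|^2+2\sigma_kG_k$ implies $\sum_{j\le k}\sigma_jG_j\le0$. So $G_k\to0$ along a subsequence, and an outer test on the infeasibilities and the duality gap with any positive tolerance is eventually met.

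## 6. Counterexamples.

This section proves necessity in Theorem 5.1. The construction uses the usual tower of $2\times2$ blocks that represents a weighted geometric mean [2].

### 6.1. The instances.

Fix $d\ge1$. For $w=(w_0,\dots,w_d)$ define the block diagonal matrix

$$M(w):=\begin{pmatrix}w_0&w_1\\w_1&1\end{pmatrix}\oplus\bigoplus_{i=2}^d\begin{pmatrix}w_0&w_i\\w_i&w_{i-1}\end{pmatrix}=:F+\sum_{i=0}^dw_iF_i\ \in\mathbb S_{2d}.$$

The matrices $F,F_0,\dots,F_d$ have disjoint supports. The numbers $\nu_i:=\|F_i\|^2$ are $\nu_0=d$, $\nu_d=2$, and $\nu_i=3$ otherwise. Let $n=4d$, and consider the linear isometry

$$J(M):=\frac12\begin{pmatrix}M&-M\\-M&M\end{pmatrix},$$

which preserves positive semidefiniteness.

Define the instance $(\mathrm P_d)$ as follows. Take $C=0$, let $\mathcal A$ be given by an orthonormal basis of $\{J(F_0),\dots,J(F_d)\}^\perp$, and put $b=\mathcal A(J(F))$. Then $\mathcal K=\operatorname{span}\{J(F_i)\}$ and $D=J(F)\succeq0$. The all-ones matrix is feasible with value $0$. It is therefore a rank-one solution, and it forms a KKT point with $(X,z)=(J(F),0)$.

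To bound the singularity degree, consider the feasible matrix

$$S_0:=\begin{pmatrix}I&I-F\\I-F&I\end{pmatrix}.$$

Its range is spanned by the vectors $(v,v)$ and by $(u,-u)$, where $u$ is the second coordinate vector of $\mathbb R^{2d}$. The matrices $E_1=J(F_0)$ and $E_2=J(F_1+\dots+F_{d-1})$ reduce $\mathbb R^n$ to this range in the sense of Section 2, and $E_1$ alone does so when $d=1$. Hence $(\mathrm P_d)$ has singularity degree at most two, and $(\mathrm P_1)$ has degree at most one.

### 6.2. Admissible steps.

Let $Z^{(1)},\dots,Z^{(d)}$ be positive semidefinite $2\times2$ matrices with diagonal entries at most $1$. Stack their square roots into $Q\in\mathbb R^{2d\times2}$. Then $Z:=QQ^\intercal$ has the $Z^{(i)}$ as its diagonal blocks. With $\xi_j:=\sqrt{1-Z_{jj}}$, put

$$Y:=\begin{pmatrix}Q&\xi\\-Q&\xi\end{pmatrix},\qquad S(Z):=YY^\intercal\in\mathcal M .$$

This matrix has rank at most three. Direct multiplication gives

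$$\langle J(M),S(Z)\rangle=2\langle M,Z\rangle,\qquad\operatorname{diag}\big(J(M)S(Z)\big)=\big(\operatorname{diag}(MZ),\operatorname{diag}(MZ)\big).$$

Write the multiplier as $W=\sum_iw_iJ(F_i)$, so that $W+D=J(M(w))$. Choosing $S^k=S(Z)$ produces $c(S^k)=2Z^{(1)}_{22}$ and the update

$$w_i^+=w_i+\frac{2\sigma_k}{\nu_i}\langle F_i,Z\rangle. \tag{6.1}$$

Here $\langle F_0,Z\rangle=\sum_iZ^{(i)}_{11}$, and $\langle F_i,Z\rangle=2Z^{(i)}_{12}+Z^{(i+1)}_{22}$ for $i\ge1$, with $Z^{(d+1)}:=0$. Moreover, (5.1) holds at this step provided that

$$M(w^+)\succeq0\quad\text{and}\quad\max_j|(M(w^+)Z)_{jj}|\le\tau_k. \tag{6.2}$$

### 6.3. Nonconvergent runs.

**Proposition 6.1.** *Let $\alpha=\alpha_d:=(2^d-1)/(2^{d+1}-1)$. Suppose that $\{\tau_k\}$ is positive and nonincreasing with $\limsup_kk^{\alpha}\tau_k>0$. For every penalty rule, $(\mathrm P_d)$ has a run that satisfies* (5.1), *has $\operatorname{rank}S^k\le3$, and obeys*

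$$\limsup_kc(S^k)>p^\star,\qquad\|W^k\|\to\infty .$$

*Proof.* Fix $\delta>0$ such that $\tau_N\ge\delta N^{-\alpha}$ for infinitely many $N$. We build the run in stages while keeping $M(w)\succeq0$. This holds initially, since $M(0)=F$.

Suppose that the previous stage ended at $\bar w$. Choose a very large $N$ with $\tau_N\ge\delta N^{-\alpha}$, and set

$$T:=\lfloor N/2\rfloor,\qquad t:=\big(\sigma_{\min}\delta N^{1-\alpha}/3\big)^{1/2},\qquad x_i:=t^{1-2^{-i}}\quad(0\le i\le d).$$

Then $x_0=1$ and $x_i^2=tx_{i-1}$. So the point $\hat w:=(t,x_1,\dots,x_d)$ satisfies $M(\hat w)\succeq0$. Since $(1-\alpha)(1-2^{-d})=\alpha$, we also have $x_d^2=\kappa N^\alpha$, where $\kappa>0$ does not depend on $N$.

*Waiting.* Up to the index $N-T-1$, take $Z=0$. The multiplier stays at $\bar w$, and (6.2) holds.

*Drifting.* For $k=N-T,\dots,N-1$, take

$$Z^{(i)}=a_k\begin{pmatrix}1&\beta_i\\\beta_i&1\end{pmatrix},\qquad a_k:=\frac{t-\bar w_0}{2\sigma_kT},$$

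where the $\beta_i$ are defined by

$$2\beta_i+1=\nu_i\frac{x_i-\bar w_i}{t-\bar w_0}\quad(i<d),\qquad2\beta_d=\nu_d\frac{x_d-\bar w_d}{t-\bar w_0}.$$

The right-hand sides tend to zero as $N\to\infty$. So for large $N$ we have $|\beta_i|\le1$ and $0<a_k\le1$, and these blocks are admissible.

By (6.1), each step adds $(\hat w-\bar w)/T$ to $w$. The multiplier thus moves along the segment from $\bar w$ to $\hat w$. On this segment $M(w)\succeq0$, and for large $N$ its entries are at most $t$ in absolute value. Using $\bar w_0\ge0$ and $T\ge N/3$, we get

$$|(M(w^+)Z)_{jj}|\le2ta_k\le\frac{t^2}{\sigma_{\min}T}\le\delta N^{-\alpha}\le\tau_k .$$

So (6.2) holds.

*A nonoptimal step.* Fix $\lambda\in(0,1]$ with $2\cdot4^d\sigma_{\max}\lambda^2\le\kappa\delta$. This number does not depend on the stage. At $k=N$, take

$$Z^{(i)}=\lambda\,2^{i-1}\begin{pmatrix}1/t&-1/x_i\\-1/x_i&1/x_{i-1}\end{pmatrix}.$$

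These blocks are positive semidefinite, and their diagonal entries are at most $1$ for large $N$. Each is annihilated by the corresponding block of $M(\hat w)$. Furthermore,

$$\langle F_0,Z\rangle=\frac{\lambda(2^d-1)}t,\qquad\langle F_i,Z\rangle=0\quad(0<i<d),\qquad\langle F_d,Z\rangle=-\frac{\lambda2^d}{x_d}.$$

By (6.1), $M(w^+)=M(\hat w)+\Delta_0F_0-\Delta_dF_d$, where

$$0<\Delta_0\le\frac{2^{d+1}\sigma_{\max}\lambda}t,\qquad0<\Delta_d\le\frac{2^d\sigma_{\max}\lambda}{x_d}.$$

For large $N$ we have $\Delta_d\le x_d$. The step therefore raises $w_0$ and lowers $|w_d|$, so $M(w^+)\succeq0$. Since $t\ge x_d$,

$$|(M(w^+)Z)_{jj}|\le\Delta_0\frac{\lambda2^{d-1}}t+\Delta_d\frac{\lambda2^{d-1}}{x_d}\le\frac{2\cdot4^d\sigma_{\max}\lambda^2}{x_d^2}\le\delta N^{-\alpha}\le\tau_N .$$

Thus (6.2) holds, while $c(S^N)=2\lambda$. This ends the stage.

Repeating the construction gives $c(S^k)=2\lambda>0=p^\star$ infinitely often. The coordinate $w_0$ never decreases and is unbounded, so $\|W^k\|\to\infty$. ∎

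*Proof of Theorem 5.1 (necessity).* (i) Suppose that $\tau_k\ge\tau$ for all $k$, where $\tau\in(0,1]$. Take $n=2$, $C=0$, a bijective $\mathcal A$, and $b=\mathcal A(D)$ with $D=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. This instance is strictly feasible, and its solution has $S_{12}=-1$. The constant choice $S^k_{12}=\tau-1$ is not optimal, yet it gives $W^k=0$ and $\lambda_{\min}(X^k)=-\tau$.

(ii) Since $\alpha_1=1/3$, apply Proposition 6.1 with $d=1$.

(iii) Suppose that $k^\alpha\tau_k$ is unbounded for some $\alpha<1/2$. Since $\alpha_d\to1/2$, we can choose $d$ with $\alpha_d\ge\alpha$ and apply Proposition 6.1. ∎

## 7. Conclusions and future work.

For feasible instances and penalties in a fixed positive interval, a vanishing dual residue can replace all of (1.1) in the convergence theorem for `ManiDSDP`. The accuracy needed for the matrix iterates to approach the optimal set depends on the degeneracy of the feasible set. The critical exponents are $0$ under strict feasibility, $1/3$ for singularity degree at most one, and $1/2$ for arbitrary instances with a KKT point. Unlike summable tolerances, tolerances of these sizes are not claimed to make the multipliers converge. Two questions remain open.

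- Is the exponent $1$ in Theorem 5.1(iv) sharp when the dual optimum is not attained?
- Our counterexamples are not subject to a gradient test. Does a stringent tolerance on $\|X^kY^k\|$ lower the exponents $1/3$ and $1/2$?

## REFERENCES

[1] R. Andrews, J. Carpentier, and A. Taylor, *Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms*, arXiv:2506.22428, 2025.

[2] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

[3] M. Benaïm, J. Hofbauer, and S. Sorin, *Stochastic approximations and differential inclusions*, SIAM J. Control Optim., 44 (2005), pp. 328–348.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] J. Bolte, T. Le, É. Moulines, and E. Pauwels, *Inexact subgradient methods for semialgebraic functions*, arXiv:2404.19517, 2024.

[6] V. S. Borkar and S. P. Meyn, *The O.D.E. method for convergence of stochastic approximation and reinforcement learning*, SIAM J. Control Optim., 38 (2000), pp. 447–469.

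[7] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[8] L. Ding, H. Lu, and J. Yang, *New understandings and computation on augmented Lagrangian methods for low-rank semidefinite programming*, arXiv:2505.15775, 2025.

[9] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[10] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.

[11] B. K. Le, B. S. Mordukhovich, and M. Théra, *Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions*, arXiv:2606.01536, 2026.

[12] F.-Y. Liao, L. Ding, and Y. Zheng, *Inexact augmented Lagrangian methods for conic programs: Quadratic growth and linear convergence*, arXiv:2410.22683, 2024.

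[13] Y.-F. Liu, X. Liu, and S. Ma, *On the nonergodic convergence rate of an inexact augmented Lagrangian framework for composite convex programming*, Math. Oper. Res., 44 (2019), pp. 632–650.

[14] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

[15] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[16] J. Wang, L. Hu, and B. Xia, *A dual Riemannian ADMM algorithm for low-rank SDPs with unit diagonal*, preprint, 2025.

[17] J. Wang, L. Hu, and B. Xia, *A dual Riemannian augmented Lagrangian method for low-rank SDPs with unit diagonal*, arXiv:2512.04406, revised version of [16].

[18] A. J. Zaslavski, *Maximal monotone operators and the proximal point algorithm in the presence of computational errors*, J. Optim. Theory Appl., 150 (2011), pp. 20–32.
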